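\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\searn}{\textsc{Searn}}
\newcommand{\rs}{\textsc{RootSearn}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cmax}{c_{\mathrm{max}}}
\newcommand{\lavg}{\ell_{\mathrm{avg}}}
\newcommand{\eavg}{e_{\mathrm{avg}}}
\newcommand{\hlast}{h_{\mathrm{last}}}
\newcommand{\hnew}{h^{\mathrm{new}}}

\title{Search-based Structured Prediction\\ with Sublinearly Many Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \rs, a reduction from structured prediction to cost-sensitive
classification that trains asymptotically fewer classifiers than there are
decisions in the output. For $T$ decisions, the guarantee for \searn\ takes
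$2T^3\ln T$ iterations, and forward training takes $T$. With at most $K$
actions per decision, \rs\ takes $\tilde O(\sqrt{KT}+K)$. Its loss exceeds that
of the initial policy by at most $(1+\gamma)T$ times the average classification
loss, for any fixed $\gamma>0$, plus an inverse-polynomial fraction of the
maximum cost. Like \searn, it allows any loss function, initial policy and
learner. When the classifiers disagree with the initial policy at most $m$ times
per example, $\sqrt{KT}$ improves to $\sqrt{Km}$. We also prove two lower
bounds. For $K$ up to about $T$, no local interpolation rule improves the
iteration count by more than logarithmic factors. If costs are computed by
rolling out the initial policy instead of the current one, nearly $T$ iterations
are necessary.
\end{abstract}

\section{Introduction}

Structured prediction asks for an output made of many interdependent decisions,
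such as a tag sequence, a parse or a translation. A reduction solves such a
problem by posing a series of classification problems to an ordinary learner.
We judge a reduction along two dimensions: how much structured loss it incurs
per unit of classification loss, and how many times it calls the learner.

The \searn\ algorithm of Daum\'e III, Langford and Marcu \cite{searn} starts
from an initial policy $\pi$, which may read the training labels, and gradually
replaces it by learned classifiers. For outputs of length $T$, their main
theorem \cite[Theorem 2]{searn} states that after $2T^3\ln T$ iterations
\begin{equation}\label{eq:old}
L(\cD,\hlast)\le L(\cD,\pi)+2T\lavg\ln T+(1+\ln T)\cmax/T .
\end{equation}
Here $L$ is the structured loss, $\lavg$ is the average cost-sensitive loss of
the classifiers, and $\cmax$ is the expected maximum cost. The bound holds
whatever classifiers the learner returns.

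Training one classifier per position, forward \cite{ross10} or backward
\cite{psdp}, gives excess loss $T\lavg$ with $T$ calls. To our knowledge, this
is the smallest number of calls known to give a guarantee of this kind for an
arbitrary learner. It is a natural barrier. A new classifier can lead the search
to states on which no classifier has been trained, so each call appears to
secure only one more decision.

We show that about $\sqrt T$ calls suffice when the number of actions $K$ is
bounded. Our algorithm, \rs, keeps the training loop and the cost-sensitive
examples of \searn, and changes how policies are interpolated. The table
compares the guarantees for fixed $K$ and fixed $\gamma>0$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Calls to the learner & Bound on $L(\cD,\hlast)-L(\cD,\pi)$\\
\hline
\searn & $2T^3\ln T$ & $2T\lavg\ln T+(1+\ln T)\cmax/T$\\
One classifier per position & $T$ & $T\lavg$\\
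\rs & $O(\sqrt{T\ln T})$ & $(1+\gamma)T\lavg+\cmax/T$\\
\hline
\end{tabular}
\end{center}

The analysis in \cite{searn} keeps consecutive policies so close that they
seldom differ twice on one example. We need less: the new policy should rarely
produce a path that it makes much more likely than the old policy did. The
likelihood ratio of a path is a product of $T$ factors of conditional mean one,
so its fluctuations accumulate like $\sqrt T$. This permits steps of size about
$1/\sqrt T$, provided they are shortened where the probabilities involved are
small.

The remaining sections are:
\begin{enumerate}
\setcounter{enumi}{1}
\item Core Definitions.
\item The \rs\ Algorithm.
\item Theoretical Analysis.
\item Comparison to Alternative Techniques, including the lower bounds.
\item Discussion and Conclusions.
\end{enumerate}

\section{Core Definitions}

We work in the setting of \cite{searn}.

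\begin{definition}
A \emph{structured prediction problem} $\cD$ is a distribution over pairs
$(x,c)$. The input $x$ determines a search tree, whose nodes
$s=(x,y_1,\dots,y_t)$ are called \emph{states}. Every non-final state has at
most $K$ actions, where $K\ge2$. Every path has length at most $T$ and ends in
an output $y$ of cost $c_y\ge0$. We write $C(c)=\max_y c_y$ and
$\cmax=\E\,C(c)<\infty$.
\end{definition}

We pad short paths with single-action steps, so that every path has the form
$s_0,\dots,s_T$.

A \emph{policy} $h$ takes action $a$ at state $s$ with probability $h(a\mid s)$,
using fresh randomness at each step. During training these probabilities may
depend on $c$. A policy used at test time must not depend on $c$. For fixed
$(x,c)$, the symbols $\E_h$ and $\Pr_h$ refer to a path drawn by running $h$.
The loss of $h$ is $L(\cD,h)=\E_{(x,c)\sim\cD}\E_h\,c_y$. A \emph{classifier}
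$h'$ is a function from states to actions.

For fixed $(x,c)$, let $Q_h(s,a)$ be the expected final cost of taking $a$ at
$s$ and following $h$ afterwards. This continuation is called a \emph{roll-out}
of $h$. \searn\ gives action $a$ the cost
\[
\ell_h(c,s,a)=Q_h(s,a)-\min_b Q_h(s,b)\ \in[0,C(c)] .
\]
It creates one example at every state that $h$ visits, so the loss of a
classifier on the resulting problem is
\begin{equation}\label{eq:cs}
\ell^{\mathrm{CS}}_h(h')=\frac1T\,\E_{(x,c)\sim\cD}\,\E_h\sum_{t=0}^{T-1}
\ell_h\big(c,s_t,h'(s_t)\big).
\end{equation}
Padded steps cost nothing. Leaving them out of the average can only increase it,
so our upper bounds hold under that convention too.

\section{The \rs\ Algorithm}

The inputs are those of \searn: a search space, labeled data with a known loss,
a cost-sensitive learner $A$, and an initial policy $\pi$. The policy $\pi$ may
be randomized and need not be optimal. There are three parameters.

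\begin{description}
\item[A multiplicative tolerance $\gamma$.] The coefficient of $T\lavg$ will be
$1+\gamma$. We assume $0<\gamma\le1$.
\item[An additive tolerance $\delta$.] The additive term will be $\delta\cmax$.
We assume $0<\delta\le1$.
\item[A disagreement budget $m$.] This integer, $1\le m\le T$, is the number of
times per example that we allow a classifier to depart from $\pi$. The default
$m=T$ is always safe.
\end{description}

From these we set
\begin{gather*}
\Lambda=\ln\frac{2KT}{\delta},\qquad \epsilon=e^{-\Lambda},\qquad
q=1+\frac{8\Lambda}{\gamma},\qquad \eta=\frac1q\sqrt{\frac{\Lambda}{2m}},\\
M=1+K(q+1)\Lambda+\frac{3\sqrt K+2}{\eta},\qquad
\beta=\frac{\gamma}{3M},\qquad I=\Big\lfloor M+\frac1\beta\Big\rfloor .
\end{gather*}

At each state the algorithm has a weight $w_a(s)$ for every available action and
a weight $r(s)$ for the initial policy. The weights are nonnegative and sum to
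one. They define the policy
\begin{equation}\label{eq:policy}
h(a\mid s)=w_a(s)+r(s)\,\pi(a\mid s).
\end{equation}
Initially $w_a(s)=\epsilon$ for every $a$, and $r(s)$ is the remainder. A new
classifier $h'$ casts a \emph{vote} $a=h'(s)$ at each state. The vote moves the
amount
\begin{equation}\label{eq:step}
\Delta=\min\Big\{\beta,\ \frac{w_a}{q},\ \eta\sqrt{w_a},\ \eta\sqrt r,\ r\Big\}
\end{equation}
from $r$ to $w_a$. The first term limits the influence of any one classifier.
The next three control the likelihood ratio between consecutive policies. The
last keeps $r$ nonnegative.

\subsection{\rs\ at Test Time}

Only the classifiers $h'_1,\dots,h'_I$ are stored. At a state $s$, one collects
their votes, replays Eq~\eqref{eq:step} in order, and takes action $a$ with
probability $w_a(s)$. Lemma~\ref{lem:iteration} shows that $r(s)=0$ after $I$
votes, so $\pi$ is never consulted. Section~\ref{sec:three} gives a variant that
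evaluates only three classifiers per decision.

\subsection{\rs\ at Train Time}

Figure~\ref{fig:alg} shows the training procedure. The current policy both
generates the states and supplies the roll-outs. As at test time, the weights at
a state are recomputed from the votes when they are needed.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm} \rs$(S^{\mathrm{SP}},\pi,A)$
\begin{algorithmic}[1]
\STATE Let $h_1$ be the policy of Eq~\eqref{eq:policy} with the initial weights
\FOR{$i=1,\dots,I$}
\STATE $S\leftarrow\emptyset$
\FOR{each training example $(x,c)\in S^{\mathrm{SP}}$}
\STATE Run $h_i$ to obtain a path $s_0,\dots,s_T$
\STATE For each $t<T$, add to $S$ the state $s_t$ with costs
$\ell_{h_i}(c,s_t,\cdot)$
\ENDFOR
\STATE $h'_i\leftarrow A(S)$
\STATE Define $h_{i+1}$ by applying Eq~\eqref{eq:step} to the votes of $h'_i$
\ENDFOR
\STATE \textbf{return} $\hlast=h_{I+1}$
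\end{algorithmic}
\end{minipage}}
\caption{Training with \rs.}
\label{fig:alg}
\end{figure}

\section{Theoretical Analysis}

As in \cite{searn}, we measure the learner by
\[
\lavg=\frac1I\sum_{i=1}^I\ell^{\mathrm{CS}}_{h_i}(h'_i).
\]
A budget $m<T$ requires one more quantity. Say that $h'$ \emph{disagrees} with
$\pi$ at $s$ if $\pi(h'(s)\mid s)<1$. Let $E_i$ be the event that $h'_i$
disagrees with $\pi$ at more than $m$ states of the path, and put
\[
e_i=\E_{(x,c)\sim\cD}\big[C(c)\Pr\nolimits_{h_i}(E_i)\big],\qquad
\eavg=\frac1I\sum_{i=1}^I e_i .
\]
Both averages evaluate each classifier only on the distribution it was trained
for.

\begin{theorem}\label{thm:main}
For every problem $\cD$, every initial policy $\pi$ and every sequence of
learned classifiers, \rs\ with $m=T$ runs for
$I=O\big(\gamma^{-2}(\sqrt{KT\Lambda}+K\Lambda^2)\big)$ iterations and returns a
policy that does not use $\pi$ and satisfies
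\[
L(\cD,\hlast)\le L(\cD,\pi)+(1+\gamma)\,T\lavg+\delta\cmax .
\]
For general $m$, it runs for
$I=O\big(\gamma^{-2}(\sqrt{Km\Lambda}+K\Lambda^2)\big)$ iterations, and the same
conclusion holds with $\lavg+\eavg$ in place of $\lavg$.
\end{theorem}

With $m=T$, $\gamma=1/3$ and $\delta=1/T$, both coefficients are smaller than
those in Eq~\eqref{eq:old} for every $T\ge2$. The coefficient of $T\lavg$ is
essentially optimal. Take Hamming loss with $T$ uniformly random binary labels,
let $\pi$ play the labels, and use constant classifiers. Then $L(\cD,\pi)=0$ and
$\lavg=1/2$, while every test-time policy has loss $T/2$.

The second statement concerns an observation in \cite{searn}: learned
classifiers often agree with $\pi$, which suggests that larger steps are safe.
For \rs\ this becomes a guarantee. Suppose the classifiers exceed $m$
disagreements on at most a $\delta/T$ fraction of their paths, with paths
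weighted by $C(c)$. Then $T\eavg\le\delta\cmax$, and $T$ enters the iteration
count only through logarithms.

Large action sets can be handled by spelling each action with
$\lceil\log_2K\rceil$ bits. This gives a binary search tree of depth
$T'=T\lceil\log_2K\rceil$, on which $\pi$ induces a policy of the same loss.
Theorem~\ref{thm:main} then uses $\tilde O(\sqrt{T'})$ calls to a binary
cost-sensitive learner. The excess loss is at most
$(1+\gamma)T'\lavg+\delta\cmax$, where $\lavg$ is now the loss per bit.

Three lemmas are needed. The first is a form of the performance difference
identity of Kakade and Langford \cite{cpi}.

\begin{lemma}[Policy Degradation]\label{lem:degradation}
Suppose that, at every state $s$, the policy $\hnew$ is obtained from $h$ by
moving probability at most $\beta$ from other actions onto $h'(s)$. Let
$F=\sum_{t<T}\ell_h(c,s_t,h'(s_t))$. Then
\[
L(\cD,\hnew)\le L(\cD,h)+\beta\,\E_{(x,c)\sim\cD}\,\E_{\hnew}F .
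\]
\end{lemma}

\begin{proof}
Fix $(x,c)$, and let $V(s)$ be the expected final cost of following $h$ from
$s$. On every path, $c_y-V(s_0)=\sum_{t<T}(V(s_{t+1})-V(s_t))$. Taking
expectations under $\hnew$ gives
\[
\E_{\hnew}c_y-\E_hc_y=\E_{\hnew}\sum_{t<T}\sum_b
\big(\hnew(b\mid s_t)-h(b\mid s_t)\big)Q_h(s_t,b).
\]
Let $d_b\ge0$ be the probability removed from action $b$ at $s_t$. The inner sum
equals $\sum_bd_b\big(Q_h(s_t,h'(s_t))-Q_h(s_t,b)\big)$, which is at most
$\beta\,\ell_h(c,s_t,h'(s_t))$. Now average over $(x,c)$.
\end{proof}

This bound involves paths of the new policy, whereas the classifier was trained
on paths of the old one. The next lemma relates the two.

\begin{lemma}[Change of Measure]\label{lem:measure}
Fix $(x,c)$, and let $q\ge1$, $\alpha\ge1$ and $\chi\ge0$. Let $g$ and $g'$ be
policies that coincide outside a set $Z$ of non-final states, where $g$ gives
every action positive probability. Suppose that at each $s\in Z$
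\begin{equation}\label{eq:close}
\max_a\frac{g'(a\mid s)}{g(a\mid s)}\le1+\frac1q,\qquad
\sum_a\frac{(g'(a\mid s)-g(a\mid s))^2}{g(a\mid s)}\le\chi .
\end{equation}
Let $E$ be the event that the path contains more than $m$ states of $Z$. Then
every function $F$ of the path with $0\le F\le\bar F$ satisfies
\[
\E_{g'}F\le\alpha\,\E_gF+\alpha\bar F\Pr\nolimits_g(E)
+\bar F\,e^{q^2m\chi}\alpha^{1-q}.
\]
\end{lemma}

\begin{proof}
Let $\tilde g$ follow $g'$ on the first $m$ visits to $Z$ and follow $g$
everywhere else. This is a policy, since a state determines the path leading to
it. Let $G$ equal $\bar F$ on $E$ and $F$ outside $E$. Each path outside $E$ has
the same probability under $g'$ and $\tilde g$, and $G$ is constant on $E$.
Hence
\[
\E_{g'}F\le\E_{g'}G=\E_{\tilde g}G=\E_g[W_TG],
\]
where $W_t$ is the likelihood ratio of $\tilde g$ to $g$ on the first $t$
actions.

At a state of $Z$, put $z(a)=g'(a\mid s)/g(a\mid s)-1$. When $a$ is drawn from
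$g$, the variable $z$ has mean zero and second moment at most $\chi$, and
$qz\le1$. Since $e^v\le1+v+v^2$ for all $v\le1$,
\[
\E(1+z)^q\le\E\,e^{qz}\le1+q^2\chi\le e^{q^2\chi}.
\]
Let $n_t$ be the number of states of $Z$ among $s_0,\dots,s_{t-1}$, capped at
$m$. The last display shows that $W_t^q\,e^{-q^2\chi n_t}$ is a supermartingale
under $g$. Therefore $\E_gW_T^q\le e^{q^2m\chi}$.

Every $W\ge0$ satisfies $W\le\alpha+\alpha^{1-q}W^q$, as one sees by considering
$W\le\alpha$ and $W>\alpha$. Thus
$\E_g[W_TG]\le\alpha\E_gG+\bar Fe^{q^2m\chi}\alpha^{1-q}$. Finally,
$\E_gG\le\E_gF+\bar F\Pr_g(E)$.
\end{proof}

It remains to show that shortening the steps does not delay the removal of $\pi$
for long.

\begin{lemma}[Iteration]\label{lem:iteration}
At every state and for every sequence of votes, $r=0$ after $I$ updates.
\end{lemma}

\begin{proof}
Extend the vote sequence indefinitely. We count the updates that begin with
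$r>0$, according to which term attains the minimum in Eq~\eqref{eq:step}.
Throughout, the weights $w_a$ never decrease and $r$ never increases.

\begin{enumerate}
\item If $\Delta=\beta$, then $r$ falls by $\beta$. This happens at most
$1/\beta$ times.

\item If $\Delta=w_a/q$, then $\ln w_a$ rises by $\ln(1+1/q)\ge1/(q+1)$. Each
$\ln w_a$ stays in $[-\Lambda,0]$, so this happens at most $K(q+1)\Lambda$
times.

\item If $\Delta=\eta\sqrt{w_a}$, then, because $\Delta\le w_a$,
\[
\sqrt{w_a+\Delta}-\sqrt{w_a}=\frac{\Delta}{\sqrt{w_a+\Delta}+\sqrt{w_a}}
\ge\frac\eta3 .
\]
Since $\sum_a\sqrt{w_a}\le\sqrt K$, this happens at most $3\sqrt K/\eta$ times.

\item If $\Delta=\eta\sqrt r$, then $\sqrt r$ falls by at least
$\Delta/(2\sqrt r)=\eta/2$. This happens at most $2/\eta$ times.

\item If $\Delta=r$, then $r$ becomes zero. This happens at most once.
\end{enumerate}
The total is an integer no larger than $M+1/\beta$, so it is at most $I$.
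\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the statement for general $m$. When $m=T$ the events $E_i$ are empty,
so $\eavg=0$.

The weights depend only on the votes. By Lemma~\ref{lem:iteration}, $\hlast$
therefore uses neither $\pi$ nor $c$. Since $\Lambda\ge1$, we have
$q\le9\Lambda/\gamma$ and $1/\eta\le9\sqrt{2m\Lambda}/\gamma$. Together with
$I\le4M/\gamma$, this gives the iteration count.

Fix an iteration $i$, an example $(x,c)$ and a state $s$. Let $a=h'_i(s)$, and
let $w_a$ and $r$ be the weights before the update. Then
\[
h_{i+1}(b\mid s)-h_i(b\mid s)=\Delta\big(\mathbf 1[b=a]-\pi(b\mid s)\big).
\]
Only $a$ can gain probability, and it gains at most $\Delta\le\beta$. So
Lemma~\ref{lem:degradation} applies. Moreover, the two policies coincide outside
the set $Z$ of states at which $h'_i$ disagrees with $\pi$.

We check Eq~\eqref{eq:close} for $g=h_i$ and $g'=h_{i+1}$. Every action has
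probability at least $\epsilon$ under $h_i$. The first condition follows from
$\Delta\le w_a/q\le h_i(a\mid s)/q$. The second is trivial if $r=0$, since then
$\Delta=0$. If $r>0$, the bounds $h_i(a\mid s)\ge w_a$ and
$h_i(b\mid s)\ge r\pi(b\mid s)$ give
\[
\sum_b\frac{(h_{i+1}(b\mid s)-h_i(b\mid s))^2}{h_i(b\mid s)}
\le\frac{\Delta^2}{w_a}+\frac{\Delta^2}{r}\sum_{b\ne a}\pi(b\mid s)\le2\eta^2 .
\]

Apply Lemma~\ref{lem:measure} with $\chi=2\eta^2$, $\bar F=TC(c)$ and
$\alpha=1+\gamma/3$. We have $q^2m\chi=\Lambda$. Also $\ln\alpha\ge\gamma/4$, so
$\alpha^{1-q}\le e^{-2\Lambda}$. Hence $e^{q^2m\chi}\alpha^{1-q}\le\epsilon$,
and the two lemmas yield
\[
L(\cD,h_{i+1})-L(\cD,h_i)\le
\beta T\big(\alpha\,\ell^{\mathrm{CS}}_{h_i}(h'_i)+\alpha e_i+\epsilon\cmax\big).
\]
Summing over $i$ and using $I\beta\le M\beta+1=\alpha$, we obtain
\[
L(\cD,\hlast)\le L(\cD,h_1)+\alpha^2T(\lavg+\eavg)+\alpha T\epsilon\cmax .
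\]
Here $\alpha^2\le1+\gamma$ and $\alpha T\epsilon=\alpha\delta/(2K)\le\delta/3$.

Finally, for each $(x,c)$ the paths of $h_1$ and $\pi$ can be coupled to agree
except with probability $KT\epsilon=\delta/2$. Thus
$L(\cD,h_1)\le L(\cD,\pi)+\delta\cmax/2$, which completes the proof.
\end{proof}

\subsection{Three Classifiers per Decision}\label{sec:three}

For $K=2$ and deterministic $\pi$, a simpler rule also needs only
$\tilde O(\sqrt T)$ iterations. Form a committee of $I$ seats. At iteration $i$,
the classifiers $h'_1,\dots,h'_{i-1}$ hold one seat each and $\pi$ holds the
rest. At every state, $h_i$ draws three seats independently and uniformly, and
takes the majority of their actions. Thus $h_1=\pi$, and $\hlast=h_{I+1}$ does
not use $\pi$.

This rule uses a little exploration. Put $\rho=1/(16T)$. Let $g_i$ take a
uniformly random action with probability $2\rho$ and follow $h_i$ otherwise.
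Train $h'_i$ on the states visited by $g_i$, with costs $\ell_{h_i}$. Write
$\tilde\ell_i$ for its loss, given by Eq~\eqref{eq:cs} with the path drawn from
$g_i$, and $\tilde\ell_{\mathrm{avg}}$ for the average of these losses.

\begin{theorem}\label{thm:three}
Let $q=1+7\ln(2T/\delta)$ and $I=\lceil21q\sqrt T\rceil$. For every sequence of
learned classifiers, the majority-of-three rule satisfies
\[
L(\cD,\hlast)\le L(\cD,\pi)+2T\tilde\ell_{\mathrm{avg}}+\delta\cmax .
\]
\end{theorem}

\begin{proof}
All policies agree at single-action states, so consider a state with two
actions. An action favored by a fraction $p$ of the seats is taken with
probability $\phi(p)=3p^2-2p^3$. An iteration raises the fraction favoring
$h'_i(s)$ by $0$ or $1/I$. Since $0\le\phi'\le3/2$,
Lemma~\ref{lem:degradation} applies with $\beta=3/(2I)$. Each path is at most
$(1-2\rho)^{-T}\le8/7$ times as likely under $h_{i+1}$ as under $g_{i+1}$.

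The derivative of $\sqrt{\phi(p)}$ is $(3-3p)/\sqrt{3-2p}$, which lies in
$[0,\sqrt3]$. The map $v\mapsto\sqrt{(1-2\rho)v^2+\rho}$ is $1$-Lipschitz. So
for either action $a$,
\[
\Big|\sqrt{g_{i+1}(a\mid s)}-\sqrt{g_i(a\mid s)}\Big|\le\frac{\sqrt3}{I}
\le\frac{\sqrt\rho}{3q}.
\]
Because $g_i(a\mid s)\ge\rho$, the sum of the two square roots is at most
$3\sqrt{g_i(a\mid s)}$. Hence
$|g_{i+1}(a\mid s)-g_i(a\mid s)|\le\sqrt{\rho\,g_i(a\mid s)}/q$, and
Eq~\eqref{eq:close} holds with $\chi=2\rho/q^2$.

Apply Lemma~\ref{lem:measure} with $Z$ the set of all non-final states, $m=T$
and $\alpha=7/6$. The event $E$ is empty, $e^{q^2T\chi}=e^{1/8}\le7/6$, and
$\alpha^{1-q}\le e^{-(q-1)/7}=\delta/(2T)$. Therefore
\[
L(\cD,h_{i+1})-L(\cD,h_i)\le\frac{3}{2I}\cdot\frac87\cdot\frac76\,T
\Big(\tilde\ell_i+\frac{\delta\cmax}{2T}\Big)
=\frac{2T\tilde\ell_i+\delta\cmax}{I}.
\]
Summing over $i$ proves the theorem.
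\end{proof}

\section{Comparison to Alternative Techniques}

We group earlier methods by how they build their classification problems. For
two of the groups we prove a limit on what can be achieved.

\subsection{Interpolation and Position-by-Position Training}

\searn\ adapts conservative policy iteration \cite{cpi}, and uses the same
interpolation weight at every state. SMILe \cite{ross10} takes the weight of
each new classifier from $\pi$ alone, as we do. It obtains near-linear bounds
for some classes of problems in $O(T^2\log T)$ iterations. State-dependent
weights appear in safe policy iteration \cite{spi}. Larger steps have been
justified under smoothness assumptions \cite{simile}, and faster convergence of
conservative policy iteration under a gradient dominance condition
\cite{sherman}. Theorem~\ref{thm:main} makes neither assumption.

Policy search by dynamic programming \cite{psdp}, the reduction of Langford and
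Zadrozny \cite{lz}, and forward training \cite{ross10} learn one classifier per
position. Replacing $\pi$ at a single position raises the loss by at most the
cost-sensitive loss at that position. This gives the bound $T\lavg$ after $T$
calls.

These schemes suggest a general class. Consider the complete $K$-ary tree of
depth $T$ and a deterministic $\pi$. A \emph{local interpolation rule} with
$I\ge1$ iterations is a sequence of maps $R_1,\dots,R_{I+1}$, fixed in advance,
with
\[
h_i(\cdot\mid s_t)=R_i\big(t,\pi(s_t),h'_1(s_t),\dots,h'_{i-1}(s_t)\big).
\]
The last map defines $\hlast$ and must ignore $\pi(s_t)$. We also let each
iteration replace the uniform average over positions in Eq~\eqref{eq:cs} by any
other average. The class contains \searn, \rs, and position-by-position
replacement of $\pi$ in any order.

\begin{theorem}\label{thm:local}
Let $B\ge1$, $\lambda=\ln(100B)$ and $T\ge3000K\lambda$. Suppose a local
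interpolation rule guarantees
\[
L(\cD,\hlast)\le L(\cD,\pi)+BT\lavg+\cmax/4
\]
for all $\cD$, all deterministic optimal $\pi$ and all classifiers. Then
$I\ge\frac1{54}\sqrt{KT/\lambda}$.
\end{theorem}

The proof charges for repeated use of one action, but only at counts that are
unlikely in the iterations in which that action receives the vote.

\begin{proof}
There is a single input, and the actions are $0,\dots,K-1$. Let $h'_i$ be the
constant classifier $i\bmod K$. Let $J_a\le I/K+1$ be the number of iterations
with vote $a$, and let $n_a(y)$ count the occurrences of $a$ in $y$.

The votes determine $\hlast$. The numbers $p_a=(J_a/I+1/K)/2$ sum to one, so
some action $a$ has $\mu:=\E_{\hlast}n_a\ge Tp_a$. Fix this $a$, and let $\pi$
always play one fixed action other than $a$. Every $h_i$ is now determined, and
it chooses its $T$ actions independently. Put
\[
\mu_i=\E_{h_i}n_a,\qquad u=\lceil Tp_a/2\rceil,\qquad\sigma=\sqrt{5u\lambda}.
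\]
Then $u\ge T/(4K)\ge750\lambda$, so $3\le\sigma\le u$. Also $TJ_a/I\le4u$.

Let $G$ be the set of $j\in\{0,\dots,u-1\}$ such that $|j-\mu_i|>\sigma+1$ for
every iteration $i$ with vote $a$. Define
\[
c_y=\big|\{j\in G: j<n_a(y)\}\big| .
\]
This cost is nondecreasing in $n_a$. So $\pi$ is optimal from every state,
$L(\cD,\pi)=0$, and $\cmax=|G|$.

\emph{The classifiers have small loss.} Roll-outs do not depend on earlier
actions, so every action other than $a$ has cost zero. Take an iteration $i$
with vote $a$, and any position. The expected cost of $a$ at that position is
$\Pr(n\in G)$, where $n$ counts the occurrences of $a$ at the other positions
under $h_i$. This is a sum of independent Bernoulli variables with mean
$\nu\in[\mu_i-1,\mu_i]$.

If $\nu\le2u$, then $n\in G$ implies $|n-\nu|>\sigma$. By Bernstein's
inequality, this has probability at most
$2\exp(-\sigma^2/(2\nu+2\sigma/3))\le2e^{-\lambda}$. If $\nu>2u$, then $n\in G$
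implies $n<\nu/2$. By the Chernoff bound, this has probability at most
$e^{-\nu/8}\le e^{-\lambda}$. Consequently
\[
BT\lavg\le B\,\frac{TJ_a}{I}\,2e^{-\lambda}\le0.08\,u .
\]

\emph{The final policy has loss at least $|G|/2$.} The event $n_a<u$ implies
$n_a<\mu/2$, which has probability at most $e^{-\mu/8}\le1/2$ under $\hlast$.
Outside this event the cost is $|G|$.

The assumed guarantee now gives $|G|/2\le0.08u+|G|/4$, so $|G|<u/2$. Each
iteration with vote $a$ excludes at most $2\sigma+3\le3\sigma$ integers from
$G$. Hence
\[
J_a\ge\frac{u}{6\sigma}=\sqrt{\frac{u}{180\lambda}}
\ge\frac1{27}\sqrt{\frac{T}{K\lambda}}\ge2 .
\]
It follows that $I\ge K(J_a-1)\ge KJ_a/2\ge\frac1{54}\sqrt{KT/\lambda}$.
\end{proof}

In this range of $K$, the iteration count of Theorem~\ref{thm:main} is therefore
optimal among local rules up to logarithmic factors. This remains true when $B$
is polynomial in $T$. The dependence on $m$ is optimal in the same sense: use
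the construction with $m\ge3000K\lambda$ decisions, followed by $T-m$
single-action steps, so that $\eavg=0$.

\subsection{Roll-outs with the Initial Policy}

The sequence labeling experiments in \cite{searn} replace $\ell_h$ by
$\ell_\pi$, which is often easier to compute. AggreVaTe \cite{aggrevate} is
built on these costs. Chang et al.\ \cite{lols} show that they can prevent local
optimality when $\pi$ is poor. We show that they also rule out a square-root
iteration count for arbitrary learners, even when $\pi$ is optimal and the data
are noise-free.

A \emph{$\pi$-roll-out reduction} makes a fixed number $I\ge1$ of calls to the
learner. For call $i$ it chooses any distribution over states, using $x$, $c$,
$\pi$ and the earlier classifiers. The loss of $h'_i$ is the mean of
$\ell_\pi(c,s,h'_i(s))$ under this distribution, and $\lavg$ is the average over
calls. At test time the reduction outputs any function of $x$ and
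$h'_1,\dots,h'_I$. Both stages may be randomized and may use unlimited
computation. As in \searn, the predictor learns about $\cD$ only through the
classifiers.

\begin{theorem}\label{thm:rollout}
Let $K=2$, let $T$ be even, and let $B\ge1$. Suppose a $\pi$-roll-out reduction
guarantees, in expectation over its own randomness,
\[
L(\cD,\hlast)\le L(\cD,\pi)+BT\lavg+\cmax/24
\]
for all $\cD$, all optimal $\pi$ and all classifiers. Then
$I>T/(8\log_2(48B)+4)$.
\end{theorem}

The proof reveals a random instance a little at a time, in the manner of lower
bounds for parallel optimization \cite{nemirovski}.

\begin{proof}
Put $n=T/2$ and $k=\lfloor2\log_2(48B)\rfloor+1$, so that $2^{-k/2}<1/(48B)$. It
suffices to derive a contradiction from $Ik\le n/2$.

\emph{The problem.} There is a single input, and states are binary strings. For
each string $v$ of even length less than $T$, call $\{v,v0,v1\}$ the
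\emph{block} at $v$. A path takes two steps in each of $n$ blocks. Independently
for each block, a fair coin declares either $v$, or both of $v0$ and $v1$, to be
\emph{checked}. Every non-final state $s$ also receives an independent uniform
bit $f(s)$.

The cost of a path is the number of checked states at which it departs from $f$.
The policy $\pi$ plays $f(s)$ at checked states and $0$ elsewhere. It is
optimal, $L(\cD,\pi)=0$, and $\cmax=n$. The cost $\ell_\pi(c,s,a)$ is $1$ if $s$
is checked and $a\ne f(s)$, and is $0$ otherwise. Neither $c$ nor $\pi$ depends
on the bits at unchecked states.

\emph{The classifiers.} Give each even-length string a \emph{score}, starting at
$0$. A completed block adds $1$ if both of its steps follow $f$, and subtracts
$2$ otherwise. Call the block at $v$ \emph{$i$-open} if every even-length prefix
of $v$, including the empty string and $v$ itself, has score less than $ik$. No
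block is $0$-open. Let $h'_i$ equal $f$ on $i$-open blocks and $0$ elsewhere.

Let $\mathcal F_i$ record the $i$-open blocks and the values of $f$ on them. It
determines $h'_1,\dots,h'_i$. It can be found by exploring from the root while
reading $f$ only in $i$-open blocks. Given $\mathcal F_i$, all other bits of $f$
and all the checking coins are therefore still independent and uniform.

\emph{The classifiers have small loss.} Condition on $\mathcal F_{i-1}$, the
checking coins, the bits at checked states, and the randomness of the reduction.
This fixes the state distribution of call $i$. Take any state $s$. The loss of
$h'_i$ at $s$ is zero if the block of $s$ is $i$-open, and at most one
otherwise.

If that block is $(i-1)$-open, it is $i$-open. If not, the path to it has a
first even-length prefix with score at least $(i-1)k$. That score is exactly
$(i-1)k$, since scores rise by at most one. From this prefix on, the path meets
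one unchecked state with an unread bit in every completed block. So these blocks
follow $f$ independently, each with probability at most $1/2$.

Since $\frac12\cdot2^{1/2}+\frac12\cdot2^{-1}<1$, the quantity
$2^{\mathrm{score}/2}$ is a nonnegative supermartingale along this part of the
path. By the maximal inequality, the score reaches $ik$ with probability at most
$2^{-k/2}$. Thus $\E\,\lavg\le2^{-k/2}$.

\emph{The prediction has large loss.} Now condition only on $\mathcal F_I$ and
the randomness of the reduction. This fixes the output $y$. The $I$-open blocks
on $y$ form an initial segment, say of length $\tau$. Suppose $y$ departs from
$f$ in $U$ of them. The score after these blocks is $\tau-3U$, and it is at most
$Ik$.

Each of the $U$ blocks has expected cost at least $1/2$, over its checking coin.
Each of the last $n-\tau$ blocks has expected cost $1/2$, over its unread bits.
So the expected cost of $y$ is at least
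\[
\frac U2+\frac{n-\tau}2\ge\frac{\tau-Ik}{6}+\frac{n-\tau}{2}
\ge\frac{n-Ik}{6}\ge\frac n{12}.
\]
Averaging the assumed guarantee over the random problem gives
$n/12\le2Bn\,2^{-k/2}+n/24<n/12$, a contradiction.
\end{proof}

\subsection{Online Learning and Statistical Guarantees}

DAgger \cite{dagger}, AggreVaTe \cite{aggrevate} and LOLS \cite{lols} reduce to
no-regret online learning. As noted in \cite{dagger}, this is a stronger
requirement than classification. Their bounds depend on how each classifier
performs on a distribution generated after it has been chosen. Li and Zhang
\cite{lizhang} obtain no-regret algorithms, and bounds on interaction rounds,
from an exact optimization oracle for a finite policy class with a separator
set.

Other work bounds the number of examples in terms of the complexity of a class
of policies \cite{foster} or of value functions \cite{viano}. In particular, log
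loss behavior cloning has strong guarantees without any interaction when the
class contains the expert \cite{foster}. These results are not comparable with
Theorem~\ref{thm:main}, which involves no hypothesis class and requires no
relation between the classifiers returned by different calls.

\subsection{Trust Regions}

Limiting the divergence between consecutive policies is the idea behind trust
region methods \cite{trpo}. For costs in $[0,1]$ and per-step KL divergence
$\kappa$, Li et al.\ \cite{trm} bound the error of the first-order approximation
by $\frac43T^{3/2}\kappa$. Summed over $I$ steps with $\kappa$ of order $1/I^2$,
this is of order $T^{3/2}/I$, which is too large when $I<T$. We instead use the
nonnegativity of the costs $\ell_h$ to obtain a multiplicative bound.

The ingredients of Lemma~\ref{lem:measure} are known. Moments of likelihood
ratios are used for importance weighting \cite{cortes} and for policy
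optimization \cite{pois}. Their square-root accumulation over adaptive steps
underlies composition theorems in differential privacy \cite{drv,abadi}. Our
contribution is an interpolation rule that keeps these moments small, moves
probability only toward the latest vote, and still removes $\pi$ quickly under
every sequence of votes.

\section{Discussion and Conclusions}

The results of this paper are:
\begin{itemize}
\item A reduction with the generality of \searn\ that attains excess loss
$(1+\gamma)T\lavg+\delta\cmax$ in $\tilde O(\sqrt{KT}+K)$ iterations, and needs
fewer when the classifiers seldom disagree with $\pi$.
\item A lower bound for local interpolation rules that matches this count up to
logarithmic factors.
\item A separation between two kinds of costs. For binary decisions and a
constant coefficient on $T\lavg$, roll-outs with the current policy allow
$O(\sqrt{T\ln T})$ calls, while roll-outs with $\pi$ require $\Omega(T)$.
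\end{itemize}

The results have several limitations. The constants are large, so the advantage
over $T$ calls is asymptotic, and we report no experiments. We count calls to
the learner, and each call requires roll-outs that may be expensive. Like
Eq~\eqref{eq:old}, our bounds use classification loss rather than regret
relative to the Bayes classifier. They do not settle the question about noisy
labels raised in \cite{searn}.

Two questions about the iteration count remain open. For fixed $K$ and $\gamma$,
a factor $\sqrt{\ln T}$ separates Theorems~\ref{thm:main} and~\ref{thm:local}.
Also, neither lower bound covers every reduction. One that pools examples from
many different learned roll-out policies in a single call might need fewer than
$\sqrt T$ calls.

\end{document}
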